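# Tight approximation ratios for maximum influence arborescence heuristics in undirected weighted cascade networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The MIA and PMIA heuristics of Wang et al. (DMKD 2012) select seeds for influence maximization by keeping one most probable path between each pair of nodes and discarding paths of probability below a threshold $\theta$. Their published guarantees concern these simplified models, not the cascade itself. In this article, we determine their worst-case approximation ratio for the true influence spread on undirected $n$-node networks under the weighted cascade model. We show that (a) the ratio is $\Theta(n^{3/5}+\min\{n^{4/3}\theta,\,n\sqrt\theta\})$ for every $\theta\in[0,1]$, and (b) for degeneracy at most a fixed $a\ge2$ and $\theta\le1/n$, it falls to $\Theta(e^{\sqrt{2\ln a\ln n}}/\sqrt{\ln n})$. The upper bounds hold for every number of seeds, and the lower bounds are attained with one seed. We also show that the PMIA spread is not sequence submodular on general directed graphs, contrary to the original claim, and we prove a guarantee for PMIA that does not need this property.

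**Keywords** Influence maximization · Maximum influence arborescence · Weighted cascade model · Approximation ratio

## 1 Introduction

Suppose that a company can give free samples to $k$ members of a friendship network, and wants word of mouth to carry its product to as many people as possible. Its analyst runs a well-known algorithm, which returns $k$ names and a guarantee of 63% of the optimum. That guarantee, however, refers to a simplified model built into the algorithm. The company would like to know what it implies about the number of people actually reached.

The selection problem is *influence maximization* in the independent cascade (IC) model (Kempe et al. 2003). Wang et al. (2012) prove that the IC spread is #P-hard to compute, and replace it by the *maximum influence arborescence* (MIA) model. There, a node influences another only along the most probable path between them, and only if that path has probability at least $\theta$. In the *prefix excluding* variant (PMIA), the paths of each seed avoid the earlier seeds. The greedy algorithms for these models have become standard baselines.

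The evidence that they find good seeds for the cascade itself is experimental. We ask how much true influence they can lose, and how much of the loss a smaller $\theta$ can recover.

With arbitrary probabilities the answer is trivial. In a complete graph with probabilities $2/n$, a seed has MIA spread at most 3 and true spread $\Theta(n)$. We therefore study the *weighted cascade* (WC) model on undirected graphs, where an edge into $v$ has probability $1/\deg(v)$. This is the setting in which Wang et al. study the tuning of $\theta$.

### 1.1 Our contribution

We first determine the worst-case approximation ratio of both algorithms on undirected WC networks with $n$ nodes, up to absolute constants and for every threshold (Theorem 1). Table 1 shows the three regimes. Lowering $\theta$ improves the guarantee until $\theta=n^{-11/15}$. Below that value, the loss comes from keeping only one path per pair.

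**Table 1** Worst-case ratio of MIA and PMIA on undirected WC networks

| Threshold | Optimal spread / achieved spread |
|---|---|
| $n^{-2/3}\le\theta\le1$ | $\Theta(n\sqrt\theta)$ |
| $n^{-11/15}\le\theta\le n^{-2/3}$ | $\Theta(n^{4/3}\theta)$ |
| $0\le\theta\le n^{-11/15}$ | $\Theta(n^{3/5})$ |

We then show that sparsity changes the answer (Theorem 2). On undirected WC networks of degeneracy at most $a\ge2$, with $\theta\le1/n$, the worst-case ratio is $a^{L\pm O(1)}/L$, where $L=\sqrt{2\log_a n}$. It is thus $n^{o(1)}$ whenever $a=n^{o(1)}$, which includes planar networks. It is nevertheless larger than every power of $\log n$ already for $a=2$.

These results need a guarantee for PMIA. The original one rests on sequence submodularity, to which we give a counterexample. We prove instead that, on every graph, PMIA achieves a $1-1/e$ fraction of the optimum of the *basic* MIA model (Lemma 1).

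### 1.2 Related work

Sampling algorithms achieve a $1-1/e-\epsilon$ fraction of the true optimum (Kempe et al. 2003; Borgs et al. 2014), now in nearly linear time (Seddighin 2026; Zhang 2026). Our subject is the accuracy of the deterministic arborescence models, for which we know of no earlier tight worst-case analysis.

Khim et al. (2016) give efficiently computable submodular lower bounds on influence. Tang et al. (2017) restrict influence to one or two hops, and bound the loss on scale-free random graphs with uniform probabilities. Our results differ from the latter in that (a) they hold for every undirected WC network, and (b) they come with matching lower bounds. Schoenebeck and Tao (2020) bound the undirected WC spread by the number of edges leaving the seed set. Our Lemma 2 is a weak form of their result.

Our tools come from percolation. Lemonnier et al. (2016) and Abbe et al. (2017) bound influence through correlation inequalities, and Lemma 3 follows their approach. Lemma 4 has the scaling of critical random graphs, for which Nachmias and Peres (2010) prove upper bounds on all regular graphs. The error term in Lemma 6 is in the spirit of the triangle diagram of Aizenman and Newman (1984). Stars are also used to mislead a greedy algorithm by Schoenebeck et al. (2020).

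**Paper organization.** Section 2 defines the models and proves the guarantee for PMIA. Section 3 treats general WC networks, and Sect. 4 treats sparse ones. Section 5 lists open questions.

## 2 WC model and arborescence algorithms

In the IC model, each directed edge $(u,v)$ is *live* independently with probability $pp(u,v)$. A node is activated if a live path reaches it from the seed set $S$, and $\sigma_I(S)$ is the expected number of activated nodes. Paths have distinct nodes, while walks may repeat them. For either, $pp(\gamma)$ is the product of the edge probabilities. Let $h(u,v)$ be the probability of a live path from $u$ to $v$, with $h(u,u)=1$. Define $h(u,W)$ likewise for a target set $W$.

A *WC network* is a simple undirected graph in which each edge is used independently in both directions, with $pp(u,v)=1/\deg(v)$. We write $\mathrm{vol}(S)=\sum_{s\in S}\deg(s)$. A *leaf* is a node of degree one, and it is never an interior node of a path.

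A *maximum influence path* (MIP) from $u$ to $v$ is a path maximizing $pp$. Ties are broken consistently, by a fixed infinitesimal perturbation. Thus subpaths of MIPs are MIPs, and deleting nodes outside a MIP does not change it.

Let $A_W(u,v)$ be the event that the MIP from $u$ to $v$ in $G-W$ exists, has probability at least $\theta$, and is live. Deleting nodes does not alter the remaining probabilities. For a seed sequence $S=\langle s_1,\dots,s_k\rangle$, let $S_i=\{s_1,\dots,s_{i-1}\}$. The MIA and PMIA spreads are

$$\sigma_M(S)=\sum_v\Pr\Big[\bigcup_iA_\emptyset(s_i,v)\Big],\qquad \sigma_P(S)=\sum_v\Pr\Big[\bigcup_iA_{S_i}(s_i,v)\Big].$$

Both are at most $\sigma_I(S)$. The algorithms MIA and PMIA add $k$ seeds one at a time, each maximizing the increase of $\sigma_M$ or $\sigma_P$, respectively.

Suppose that the MIP from $u$ to $v$ in $G-S_i$ contains a seed, and let $s_j$ be the last seed along it. Then $j\ge i$, and the part of the path from $s_j$ onward is a MIP in $G-S_j$. Hence

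$$A_{S_i}(u,v)\subseteq A_{S_j}(s_j,v).\tag{2.1}$$

In particular, removing the paths of the "ineffective seeds" of Wang et al. does not change the union, so our formula for $\sigma_P$ agrees with their definition.

**Definition 1** (Worst-case ratio) For either algorithm, $\rho(n,\theta)$ is the largest value of $\max_{|S^*|=k}\sigma_I(S^*)/\sigma_I(S)$, where $S$ is the output, over all WC networks with at most $n$ nodes and all $k$. The ratio $\rho_a(n,\theta)$ is defined in the same way over networks of degeneracy at most $a$.

All our bounds hold for both algorithms.

Theorem 5 of Wang et al. (2012) states that $\sigma_P$ is sequence submodular: the gain from appending a node cannot grow when the sequence is first extended. This is false. Take directed edges $(s,x),(t,y),(y,x)$ of probability 1. Add nodes $v_1,\dots,v_{12}$ with $pp(x,v_i)=1/2$ and $pp(t,v_i)=1/3$, and let $\theta\le1/3$. Then

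$$\sigma_P\langle s\rangle=8,\quad\sigma_P\langle s,t\rangle=10,\quad\sigma_P\langle s,y\rangle=9,\quad\sigma_P\langle s,y,t\rangle=12.$$

Seeding $y$ diverts $t$ to its direct edges and raises its gain from 2 to 3. We use the following guarantee instead.

**Lemma 1** (Greedy guarantee) *On every IC graph, the output $S$ of MIA or PMIA satisfies $\sigma_I(S)\ge(1-1/e)\,\sigma_M(S^*)$ for every set $S^*$ of $k$ nodes.*

*Proof* The function $\sigma_M$ is a coverage function, so for MIA this is the usual greedy bound (Nemhauser et al. 1978).

For PMIA, let $S$ be the current sequence and $C(v)=\bigcup_iA_{S_i}(s_i,v)$. The MIP from $u$ to $v$ in $G$ either avoids $S$, or meets it so that (2.1) applies with $i=1$. Hence $A_\emptyset(u,v)\subseteq A_S(u,v)\cup C(v)$, and

$$\sigma_M(S^*)\le\sigma_P(S)+\sum_{u\in S^*\setminus S}\ \sum_v\Pr[A_S(u,v)\setminus C(v)].$$

The inner sum is exactly the gain from appending $u$. Gains are nonnegative, and the largest is at least $(\sigma_M(S^*)-\sigma_P(S))/k$. After $k$ rounds, $\sigma_P(S)\ge(1-(1-1/k)^k)\,\sigma_M(S^*)$. □

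From now on, all graphs are WC networks.

**Lemma 2** (Degree bound) *For every $S$, we have $\sigma_I(S)\le|S|+\mathrm{vol}(S)$.*

*Proof* By subadditivity, we may take $S=\{u\}$. Consider the walks with $t\ge1$ edges from $u$ that never immediately reverse an edge. Let $w_t$ be the sum of their probabilities, and let $f_t$ be the same sum with the last factor of each product omitted. Then $f_1=\deg(u)$. A walk ending at $x$ has $\deg(x)-1$ extensions, so $f_{t+1}=f_t-w_t$. Therefore $\sigma_I(u)\le1+\sum_tw_t\le1+\deg(u)$. □

## 3 Approximation ratio in general networks

**Theorem 1** *Uniformly over $n\ge1$ and $\theta\in[0,1]$,*

$$\rho(n,\theta)=\Theta\big(n^{3/5}+\min\{n^{4/3}\theta,\ n\sqrt\theta\}\big).$$

Intuitively, a seed is badly underestimated only if its neighbors are themselves very influential. We show that there are few such nodes, and Lemma 2 limits what a seed gains from each of them.

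### 3.1 Bounds on activation probabilities

We use the inequality of Harris (1960): if $E_1,\dots,E_r$ are increasing events of independent bits, then none of them occurs with probability at least $\prod_i(1-\Pr[E_i])$.

**Lemma 3** *(a) For every set $W$, we have $\sum_uh(u,W)^2\le28|W|$. (b) If each node is a seed independently with probability at most $q$, then each node is activated with probability at most $4\sqrt q$.*

*Proof* Halve the probability of every edge entering a leaf. A path contains at most one such edge, so each probability in the lemma drops by a factor of at most 2. It suffices to prove the bounds $7|W|$ and $2\sqrt q$ in the modified network. There, all edge probabilities are at most $1/2$, and those entering a node sum to at most 1.

Let $\psi(z)=-\ln(1-z)$. By convexity, $\psi(pz)\le2p\,\psi(z/2)$ for $p\le1/2$.

(a) Write $z_u=h(u,W)$. A node $u\notin W$ reaches $W$ exactly when some edge $(u,y)$ is live and $y$ reaches $W$ in $G-u$. Harris's inequality gives $1-z_u\ge\prod_y(1-pp(u,y)z_y)$. Taking logarithms and summing over $u\notin W$,

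$$\sum_{u\notin W}\psi(z_u)\le\sum_y2\psi(z_y/2).$$

The power series of $\psi$ gives $\psi(z)-2\psi(z/2)\ge z^2/4$. Hence $\sum_{u\notin W}z_u^2\le8\ln2\cdot|W|$, and the nodes of $W$ add $|W|$.

(b) Let $v$ have the largest activation probability $z$. The same argument, applied to the edges entering $v$, gives

$$1-z\ge(1-q)\prod_x(1-pp(x,v)z)\ge(1-q)(1-z/2)^2\ge1-z+z^2/4-q.$$

Thus $z\le2\sqrt q$. □

**Lemma 4** *For every node $v$ and set $W$, we have $\sum_{u\in W}h(u,v)\le25|W|^{1/3}$.*

*Proof* Assume that $W$ is nonempty and $v$ is not isolated, and let $T=\lceil|W|^{1/3}\rceil$. Let $\omega$ be the set of live edges, and let $X_0=v,X_1,\dots$ be an independent simple random walk. We read paths into $v$ backward. The walk then follows a given path $\gamma$ with probability $pp(\gamma)$. So, in expectation, at most $T+1$ nodes reach $v$ by a live path with at most $T$ edges.

Let $D_u$ be the event that $u$ reaches $v$, but only by longer paths. We claim that

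$$\frac T4\Pr[D_u]\le\mathbb E\,h(u,\{X_1,\dots,X_T\}).\tag{3.1}$$

Give each node an independent, uniformly random order of its neighbors. For $\omega\in D_u$, let $\gamma(\omega)=\langle\gamma_0=v,\gamma_1,\dots\rangle$ be the lexicographically first live path from $u$ to $v$, read backward. For $1\le t\le T$, let $\omega_t=\omega\cup\{(X_{i+1},X_i):i<t\}$. Let $E_t$ be the event that

- $\omega_t\in D_u$,
- $\gamma(\omega_t)$ begins with $X_0,\dots,X_t$, and
- its next node strictly precedes $X_{t+1}$ in the order at $X_t$.

These events are disjoint. Indeed, suppose that $E_t$ holds and $t'>t$. The path $\gamma(\omega_t)$ is live in $\omega_{t'}$ and precedes every path beginning with $X_0,\dots,X_{t+1}$, so $E_{t'}$ fails. Moreover, on $E_t$ the part of $\gamma(\omega_t)$ from $u$ to $X_t$ uses no added edge, so $u$ reaches $X_t$ in $\omega$. For (3.1), it remains to show that $\Pr[E_t]\ge\Pr[D_u]/4$.

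Adding the edges of a fixed path to $\omega$ has the same effect as conditioning them to be live, and the walk follows that path with the probability that they are live. Summing over the paths with $t$ edges gives

$$\Pr[E_t]=\Pr[\omega\in D_u\text{ and }\gamma_{t+1}\text{ strictly precedes }Y\text{ at }\gamma_t],$$

where $\gamma=\gamma(\omega)$ and $Y$ is a uniformly random neighbor of $\gamma_t$.

Condition on $\omega\in D_u$, and reveal in turn the orders at $\gamma_0,\dots,\gamma_{t-1}$. This determines $\gamma_t$ and the nonempty set $U$ of nodes that can come next on a live path. The node $\gamma_{t+1}$ is the first element of $U$ in the order at $\gamma_t$, which is still uniform. Since $\gamma_t$ is an interior node, it has at least two neighbors. So with probability at least $1/2$, the set $U$ contains a node other than $Y$, and that node precedes $Y$ with probability $1/2$. This proves (3.1).

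Squaring (3.1) and using Jensen's inequality and Lemma 3(a), we get $\sum_u\Pr[D_u]^2\le448/T$. By Cauchy–Schwarz,

$$\sum_{u\in W}h(u,v)\le T+1+\sqrt{448|W|/T}\le25|W|^{1/3}.\qquad□$$

Summing over $v$ gives the form that we need:

$$\sum_{u\in W}\sigma_I(u)\le25\,n\,|W|^{1/3}.\tag{3.2}$$

### 3.2 Upper bound

Together with Lemma 1, the next result proves the upper bound of Theorem 1.

**Lemma 5** *Every seed set $S$ satisfies*

$$\sigma_I(S)\le\big(251\,n^{3/5}+25\min\{n^{4/3}\theta,\ n\sqrt\theta\}\big)\,\sigma_M(S).$$

*Proof* Let $k=|S|$. Call a neighbor $x\notin S$ of $S$ *visible* if $1/\deg(x)\ge\theta$, and *hidden* otherwise. Let $\varepsilon(x)\le k/\deg(x)$ be the probability that some edge from $S$ to $x$ is live. An edge $(s,x)$ is the MIP between its ends, since any other path has probability at most $1/(2\deg(x))$. Hence

$$\sigma_M(S)\ge k+\sum_{x\text{ visible}}\varepsilon(x).\tag{3.3}$$

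Every activated node outside $S$ is reached by a live edge $(s,x)$ leaving $S$, followed by a live path in $G-S$. The edges leaving $S$ are independent of those in $G-S$.

Fix a seed $s$. Its edges to hidden nodes are live independently, each with probability below $\theta$. By Lemma 3(b), they account for at most $4n\sqrt\theta$ activated nodes in expectation. By (3.2), they also account for at most $\theta\sum_x\sigma_I(x)\le25n^{4/3}\theta$.

The visible nodes account for at most $\sum_{x\text{ visible}}\varepsilon(x)\sigma_I(x)$. Let $H=\{x:\sigma_I(x)>n^{3/5}\}$. By (3.2), we have $|H|n^{3/5}\le25n|H|^{1/3}$, so $|H|\le125n^{3/5}$. By Lemma 2, each term satisfies $\varepsilon(x)\sigma_I(x)\le2k$. Therefore

$$\sigma_I(S)\le k+n^{3/5}\sum_{x\text{ visible}}\varepsilon(x)+250\,k\,n^{3/5}+25\,k\min\{n^{4/3}\theta,n\sqrt\theta\},$$

and (3.3) completes the proof. □

### 3.3 Two tools for lower bounds

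The first tool is a *decoy*. Suppose that $\sigma_M(x)\le M$ for every node $x$, where $M\ge2$ is an integer. Add a disjoint star with $M$ leaves. Its center has MIA spread and true spread $M+1$, and its leaves have spread at most 2. With $k=1$, both algorithms select the center, so their ratio is at least $\max_u\sigma_I(u)/(M+1)$.

On $k$ disjoint copies of this network, both algorithms select the $k$ centers. Thus all our lower bounds also hold for any prescribed $k$, with $n$ replaced by $\lfloor n/k\rfloor$.

The second tool bounds the true spread from below. For a walk $\gamma=\langle x_0,\dots,x_r\rangle$, let $Z(\gamma)=\sum_{i<j}h(x_i,x_j)$.

**Lemma 6** (Unique paths) *For every set $\Gamma$ of walks from $u$ to $v$, we have $h(u,v)\ge\sum_{\gamma\in\Gamma}pp(\gamma)(1-Z(\gamma))$.*

*Proof* A walk that repeats a node has $Z\ge1$, so it can be discarded. Let $\gamma$ be a path, and condition on it being live. Any other live path from $u$ to $v$ first leaves $\gamma$ at some $x_i$, and next meets it at some $x_j$ with $j>i$. This detour uses no edge of $\gamma$, so it exists with conditional probability at most $h(x_i,x_j)$. Hence $\gamma$ is the only live path from $u$ to $v$ with probability at least $pp(\gamma)(1-Z(\gamma))$. These events are disjoint for different $\gamma$. □

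### 3.4 Loss from keeping one path

**Lemma 7** *For every $\theta$, we have $\rho(n,\theta)=\Omega(n^{3/5})$.*

*Proof* Let $B\ge6$ be a large integer constant. Take a complete 32-ary tree of height $m\ge1$, and replace each tree node of height $j$ by a *block* of $B8^j$ pairwise nonadjacent nodes. Join blocks that are adjacent in the tree by all possible edges. Finally, attach $4B$ leaves to each node in a block of height 0.

The network has at most $6B^232^m$ nodes. A node of height $j<m$ has degree $12B8^j$, and a node $u$ of the root block has degree $4B8^m$. We show that all MIA spreads are at most $90B$, while $\sigma_I(u)\ge\deg(u)/2$. Since $8^m=(32^m)^{3/5}$, adding a decoy and taking $m$ as large as $n$ allows proves the lemma.

*MIA spread.* A leaf has spread at most 2, so let $x$ lie in a block. The size of every block is at most a quarter of the degree of its nodes, and these degrees are at least 66. The block of $x$ contributes at most $5/4$ to $\sigma_M(x)$. A path to a block at tree distance $r\ge1$ crosses $r-1$ intermediate blocks, so that block contributes at most $66^{1-r}/4$. There are at most $33^r$ such blocks. Hence all blocks together contribute at most 18. Including the leaves gives $\sigma_M(x)\le18(1+4B)\le90B$.

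*True spread.* Run a simple random walk from $u$ until it hits a leaf, and let $X$ be the walk without its last step. Let $v$ be a leaf with neighbor $y$, so that $h(u,v)=h(u,y)$. For a walk $\gamma$ from $u$ to $y$ that avoids leaves, the random walk follows $\gamma$ and then moves to $v$ with probability $pp(\gamma)/\deg(u)$. Applying Lemma 6 and summing over the leaves,

$$\sigma_I(u)\ge\deg(u)\,(1-\mathbb EZ(X)).$$

It remains to show that $\mathbb EZ(X)=O(1/B)$, uniformly in $m$.

Let $N(x,y)$ be the expected number of visits to $y$, at positive times, by the walk started at $x$ and stopped at the leaves. Reading paths backward gives $h(x,y)\le N(y,x)$ for distinct non-leaves $x,y$. By the Markov property, each visit of $X$ to $x$ contributes in expectation at most

$$\Delta(x)=N(x,x)+\sum_{y\text{ not a leaf}}N(x,y)N(y,x)$$

to $Z(X)$, through the pairs in which it is the earlier visit.

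The sequence of blocks visited is a random walk on an electrical network whose conductances are the numbers of edges between blocks. We use the following standard facts (Lyons and Peres 2016, Chap. 2). Starting from block $\alpha$, the expected number of visits to block $\beta$ is $\mathrm{vol}(\beta)g(\alpha,\beta)$, where $g$ is symmetric. The value $g(\alpha,\alpha)$ is the effective resistance from $\alpha$ to the set of leaves, and effective resistance satisfies the triangle inequality. After each step the walk is uniform within its block, so

$$N(x,y)\le\deg(y)\,g(\alpha,\beta)\qquad\text{for }x\in\alpha,\ y\in\beta.$$

There are $8B^232^m2^j$ edges between heights $j+1$ and $j$, and $4B^232^m$ edges to leaves. By symmetry, the resistance from the root block to the leaves is at most $1/(2B^232^m)$. The resistance from a block $\lambda$ of height $i$ to the root block is at most $\sum_{j\ge i}1/(8B^264^j)$. Therefore

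$$g(\lambda,\lambda)\le r_i:=B^{-2}(64^{-i}+32^{-m}).$$

If $\lambda$ is the lowest common ancestor of $\alpha$ and $\beta$, then every walk from $\alpha$ to $\beta$ visits $\lambda$. Hence $g(\alpha,\beta)\le g(\lambda,\beta)=g(\beta,\lambda)\le g(\lambda,\lambda)\le r_i$.

The blocks of a subtree of height $i$ have total volume at most $24B^264^i$. For $x$ of height $j$, grouping the nodes $y$ by lowest common ancestor gives

$$\Delta(x)\le12B8^j\Big(r_j+\sum_{i=j}^m24B^264^ir_i^2\Big)=O(1/B)\cdot(8^{-j}+8^j16^{-m}).$$

The blocks of height $j$ have total volume at most $12B^232^m2^j$. Multiplying by the resistance of the root block, we see that $X$ makes at most $6\cdot2^j$ visits to them in expectation. Thus

$$\mathbb EZ(X)=O(1/B)\sum_{j=0}^m(4^{-j}+16^{j-m})=O(1/B).$$

A sufficiently large constant $B$ makes this at most $1/2$. □

The proof of Lemma 5 uses only the one-edge paths in (3.3). With $\theta=0$, Lemmas 5 and 7 therefore also show that greedy maximization of the one-hop spread (Tang et al. 2017) has worst-case ratio $\Theta(n^{3/5})$ on WC networks.

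### 3.5 Loss from the threshold

The following lemma completes the proof of Theorem 1, since Lemma 7 already covers $\theta<n^{-11/15}$.

**Lemma 8** *For $\theta\ge n^{-11/15}$, we have $\rho(n,\theta)=\Omega(\min\{n^{4/3}\theta,\ n\sqrt\theta\})$.*

*Proof* We may assume that $n$ is large. For every large even order, there is a simple 3-regular graph whose adjacency eigenvalues, apart from the largest, have absolute value at most 2.9 (Friedman 2008; Bordenave 2020). Replace each of its nodes by $b=\lceil1/\theta\rceil$ copies, and each edge by a complete bipartite graph. Choose the order so that the resulting graph $F$ has $n'\in[n/2,n-4]$ nodes.

The graph $F$ is regular of degree $d=3b\le6/\theta$. The replacement adds only zero eigenvalues to the random walk matrix. So the nontrivial eigenvalues of the random walk matrix $Q$ of $F$ have absolute value at most $\eta=29/30$.

Add a node $u$ adjacent to all of $F$. Every edge now has probability below $\theta$, so every node has MIA spread 1, and a decoy with two leaves suffices. Let $T=\lfloor c\min\{\sqrt d,n^{1/3}\}\rfloor$ for a small constant $c>0$. It is enough to prove that $\sigma_I(u)=\Omega((T+1)n/d)$. The edges of $u$ alone give this when $T=0$.

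Otherwise, fix $0\le t<T$ and consider all walks $\gamma=\langle u,x_0,\dots,x_t\rangle$ with $x_0,\dots,x_t$ in $F$. They have equal probabilities, with sum

$$\frac{n'}{d+1}\Big(\frac d{d+1}\Big)^t\ge\frac{n'}{2(d+1)}.$$

We bound the average of $Z(\gamma)$. Treating the heads of the live edges of $u$ as random seeds, Lemma 3(b) gives $h(u,y)\le4/\sqrt d$ for $y\in F$. For $s\ge1$, the vector $Q^s(y,\cdot)$ is within Euclidean distance $\eta^{s-1}/\sqrt d$ of the uniform distribution. By Lemma 4, Cauchy–Schwarz and Lemma 3(a),

$$\sum_{x\in F}Q^s(y,x)\,h(x,y)\le25(n')^{-2/3}+\eta^{s-1}\sqrt{28/d}.$$

Since $Q$ is symmetric, this also bounds the average of $h(x_i,x_{i+s})$. The average of $Z(\gamma)$ is therefore $O(T/\sqrt d+T^2n^{-2/3})$, which is at most $1/2$ for small $c$. Applying Lemma 6 to the walks for all $t<T$, and summing over their endpoints, gives $\sigma_I(u)\ge Tn'/(4(d+1))$. □

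## 4 Approximation ratio in sparse networks

A network has *degeneracy* at most $a$ if its nodes can be ordered so that each has at most $a$ earlier neighbors. We call these its *parents*, and call its later neighbors its *children*. The maximum degree may be arbitrarily large. For $a=1$ the network is a forest, and the MIA model with $\theta=0$ is exact.

**Theorem 2** *There is an absolute constant $c$ such that, for all integers $2\le a\le n$ and all $\theta\in[0,1/n]$,*

$$\frac{a^{L-c}}L\le\rho_a(n,\theta)\le\frac{a^{L+c}}L,\qquad\text{where }L=\sqrt{2\log_an}.$$

*In particular, $\rho_a(n,\theta)=\Theta(e^{\sqrt{2\ln a\ln n}}/\sqrt{\ln n})$ for fixed $a$.*

Some restriction on $\theta$ is necessary. For fixed $\theta>0$, the networks of Lemma 8 have bounded degeneracy and ratio $\Omega(n)$.

### 4.1 Upper bound

Intuitively, keeping a single path loses a factor of at most $a$ in each step from a parent to a child. A cascade cannot pass through many steps of high degree, because the network would run out of nodes.

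**Lemma 9** *Suppose that the degeneracy is at most $a$, where $a\ge2$, and that $\theta\le1/n$. For every seed set $S$ and integer $\ell\ge1$, we have $\sigma_I(S)\le4R\,\sigma_M(S)$, where*

$$R=\max\{8\ell a^{\ell+1},\ a^{(\ell+3)/2}n^{1/\ell}/\ell\}.$$

*Proof* If $\mathrm{vol}(S)\le8a|S|$, the claim follows from Lemma 2 and $\sigma_M(S)\ge|S|$. So assume that $\mathrm{vol}(S)>8a|S|$. Lemma 2 then gives $\sigma_I(S)\le2\,\mathrm{vol}(S)$.

Call a path *descending* if it starts in $S$, always moves to a child, and has no other node in $S$. Write $|\gamma|$ for its number of edges. Summing over the descending paths that end at a node $v$, we have

$$\sum_\gamma pp(\gamma)\le1,\qquad\sum_\gamma a^{-|\gamma|}\le1.\tag{4.1}$$

Indeed, both sums equal 1 for $v\in S$. For $v\notin S$, each is the total of the corresponding sums at the parents of $v$, divided by $\deg(v)$ or by $a$. So (4.1) follows by induction along the order.

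Let $\mu(v)$ be the largest probability of a path from $S$ to $v$. The node $v$ contributes at least $\mu(v)-\theta$ to $\sigma_M(S)$. Using $n\theta\le1\le|S|$ and the second bound in (4.1),

$$\sigma_M(S)\ge\sum_{v\notin S}\mu(v)\ge\sum_{\gamma\text{ descending},\,|\gamma|\ge1}a^{-|\gamma|}pp(\gamma).$$

Choose $(X_0,X_1)$ uniformly among the $\mathrm{vol}(S)$ directed edges with tail in $S$, and continue as a simple random walk. For $t\ge1$, the walk begins with a given descending path $\gamma=\langle x_0,\dots,x_t\rangle$ with probability $pp(\gamma)\deg(x_t)/\mathrm{vol}(S)$. Hence $\sigma_M(S)\ge\mathrm{vol}(S)\,\mathbb E\Phi$, where

$$\Phi=\sum_{t\ge1}\frac{\mathbf 1[X_0,\dots,X_t\text{ is descending}]}{a^t\deg(X_t)}.$$

It suffices to show that $\Phi\ge1/R$ with probability at least $1/2$.

Let $\tau$ be the first $t\in\{1,\dots,\ell\}$ with $\deg(X_t)\le8a\ell$, and let $\tau=\ell+1$ if there is none. We exclude three events.

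1. *One of the first $\tau$ steps goes to a parent.* The first step does so with probability at most $a|S|/\mathrm{vol}(S)\le1/8$. Each of the at most $\ell$ later steps does so with probability at most $1/(8\ell)$. The total is at most $1/4$.

2. *A descending initial segment $\gamma$ is followed by a step to a child $s\in S$.* For given $\gamma$ and $s$, this has probability $pp(\gamma)/\mathrm{vol}(S)$. Each $s$ has at most $a$ parents, so by (4.1) the total is at most $a|S|/\mathrm{vol}(S)\le1/8$.

3. *The segment $X_0,\dots,X_{\ell+1}$ is descending and $\prod_{t=1}^\ell\deg(X_t)>na^\ell$.* Counting backward from the last node, there are at most $na^{\ell+1}$ such paths. Each is followed with probability below $1/(\mathrm{vol}(S)\,na^\ell)$, so the total is at most $1/8$.

With probability at least $1/2$ none of these occurs, and then $X_0,\dots,X_\tau$ is descending. If $\tau\le\ell$, the term $t=\tau$ gives $\Phi\ge1/(8\ell a^{\ell+1})$. Otherwise, the inequality of arithmetic and geometric means, applied to the first $\ell$ terms, gives

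$$\Phi\ge\ell\,a^{-(\ell+1)/2}(na^\ell)^{-1/\ell}\ge1/R.\qquad□$$

We now choose $\ell$. Since $n=a^{L^2/2}$, the second term of $R$ equals

$$a^{L+3/2+(L-\ell)^2/(2\ell)}/\ell.$$

For $L\ge16$, take $\ell=\lfloor L-2\log_2L\rfloor$. Then $\ell\ge L/4$, $(L-\ell)^2/\ell=O(1)$, and $\ell a^\ell\le a^L/L$. For $L<16$, take $\ell=\lceil L\rceil$. In both cases $R\le a^{L+O(1)}/L$, and Lemma 1 gives the upper bound of Theorem 2.

### 4.2 Lower bound

**Lemma 10** *For all $2\le a\le n$ and every $\theta$, we have $\rho_a(n,\theta)\ge a^{L-O(1)}/L$.*

*Proof* The claim is trivial for $L<4$, so let $m=\lfloor L\rfloor-2\ge2$. Take a tree of height $m$ in which a node of height $j$ has $b_j$ children, where $b_0=0$ and $b_j=a^j$ for $j\ge1$. Replace each tree node by a block of $a$ nodes, and join adjacent blocks by all possible edges.

Ordering from the root shows that the degeneracy is at most $a$. Nodes of height $j<m$ have degree $a(b_j+1)$, and there are at most $2a^{m(m+1)/2+1}$ nodes.

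*MIA spread.* Let $w(\alpha,\beta)$ be the product of the reciprocal degrees of the blocks on the tree path from $\alpha$ to $\beta$, excluding $\alpha$. It bounds the probability of every path from block $\alpha$ to block $\beta$. If $\alpha$ has height $j$, the sum of $w(\alpha,\beta)$ over its descendants of height $i<j$ is

$$\frac{\prod_{i<t\le j}b_t}{\prod_{i\le t<j}a(b_t+1)}\le\frac{b_j}{a^{j-i}(b_i+1)}\le1.$$

So the sum over the subtree of $\alpha$ is at most $m+1$. Each step toward the root multiplies $w$ by at most $1/2$, so the sum over all blocks is at most $2(m+1)$. Hence $\sigma_M(x)\le2a(m+1)$ for every node $x$.

*True spread.* Let $u$ be in the root block, and fix a branch of the tree from the root to height 0. Let $Y_j\le a$ be the number of nodes in its block of height $j$ that $u$ reaches by downward live paths, so that $Y_m=1$. The inequality $1-(1-p)^Y\ge pY(1-pY/2)$, with $p=1/(a(b_j+1))$, gives

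$$\mathbb EY_j\ge\frac{\mathbb EY_{j+1}}{b_j+1}\Big(1-\frac1{2(b_j+1)}\Big).$$

Summing $\mathbb EY_0$ over the $\prod_{j=1}^mb_j$ branches,

$$\sigma_I(u)\ge\frac{a^m}2\prod_{j\ge1}(1-2^{-j})^2=\Omega(a^m).$$

Add a decoy with $2a(m+1)$ leaves. The degeneracy is still at most $a$, and the number of nodes is at most $a^{m(m+1)/2+4}\le a^{(m+2)^2/2}\le n$. The ratio is $\Omega(a^{m-1}/m)$, which is at least $a^{L-O(1)}/L$. □

## 5 Future work

Our bounds are tight for any fixed number of seeds, but the exact dependence on a growing $k$ is open. So is the tradeoff in sparse networks for thresholds between $1/n$ and a constant, which includes the values used in practice. Since $\sigma_P$ is not sequence submodular, it also remains to determine how well PMIA approximates the optimum of its own model. Finally, our results are worst-case statements, and the hard instances of Sects. 3.4 and 4.2 contain many equally probable parallel paths. Measuring how common such paths are in real networks could help explain the good experimental performance of the arborescence heuristics.
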